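# Sharp convergence and robustness bounds for the consensus + innovations-based distributed parameter estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time consensus + innovations estimator converges whenever the regressors are cooperatively exciting and the graph is connected on average. Lorenz-Meyer, Rueda-Escobedo, Moreno and Schiffer gave a strong Lyapunov function for it and used that function to tune the gains. The resulting bounds deteriorate exponentially in the gains, and even the optimal bounds for general gradient flows deteriorate quadratically in the consensus gain. Under the same assumptions, we give a strong Lyapunov function with an explicit time constant that, for commuting gain matrices, stays bounded as the consensus gain grows. For scalar gains we prove matching lower bounds. This determines the worst-case convergence rate, input-to-state gain and $\mathcal L_2$-gains up to absolute constants, jointly in the number of agents, both gains, and the excitation and connectivity parameters. As a consequence, one pair of gains, given in closed form, is order-optimal among scalar gains for all these criteria at once.

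## I. Introduction

### A. Motivation and literature review

In a consensus + innovations (C+I) estimator [2], each sensor corrects its estimate using its own measurements and the estimates of its neighbors. In continuous time, the estimates converge under cooperative persistency of excitation (cPE), even if no sensor can identify the parameter alone [3], [4]. Fixed directed graphs are treated in [5]. To choose the gains, however, one must know how they affect speed and disturbance attenuation.

The closest work is that of Lorenz-Meyer et al. [1]. They write the error dynamics as a gradient flow and, building on [6], construct a strong Lyapunov function (LF) [1, Thm. 1]. From it they obtain a convergence rate, an input-to-state stability (ISS) gain, and a matrix inequality that certifies an $\mathcal L_2$-gain [1, Thm. 2]. They note that their analytical constants are conservative, and they give no lower bounds.

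Sharper results exist for general gradient flows $\dot x=-S(t)x$ with $S(t)\ge0$ and $AI\le\int_t^{t+T}S\le BI$. Rate estimates go back to [7]. Chitour, Mason and Prandi [8] proved that, in any fixed dimension of at least two, the worst-case time constant and $\mathcal L_2$-gain have order $T(1+B^2)/A$. For the C+I estimator, this bound grows quadratically in the consensus gain.

Pure consensus behaves differently. With symmetric weights it converges without an upper bound on the weights [9], with a guaranteed contraction that is exponentially small in the number of agents $n$ [10]. In discrete time, the convergence time is of order $n^2$ when the nonzero weights are bounded below [11]. These results do not cover the innovation term, which couples the coordinates and destroys the order structure used in their proofs. To our knowledge, the true worst-case behavior of the C+I estimator has not been determined.

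### B. Contributions

- For all gains admitted in [1], we give a strong LF that lies within a factor of two of the natural energy and decays with an explicit time constant $\tau$ (Theorem 1). For commuting gains, $\tau$ stays bounded as the consensus gain grows. The key step is a displacement inequality for forced consensus (Lemma 1).
- We bound the $\mathcal L_2$-gains from parameter variations and from measurement and communication disturbances explicitly, with no feasibility condition (Theorem 2).
- For scalar gains and at least two unknown parameters, we construct periodic data that attain all these bounds up to absolute constants (Theorem 3).
- We derive order-optimal scalar gains in closed form (Corollary 2).

Section II sets up the estimator and Section III states the results. Section IV evaluates them on examples, and Section V concludes. All proofs are in Section VI.

### Notation

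The Euclidean norm and its induced norm are $\|\cdot\|$. The vector $1$- and $\infty$-norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{\mathcal L_2}$ is the signal norm on $[0,\infty)$. We write $e_i$ for the standard basis vectors, $\mathbf 1\in\mathbb R^n$ for the all-ones vector, and $r_+=\max\{r,0\}$.

For $B\subseteq\{1,\dots,n\}$, the orthogonal projection $\Pi_B$ is defined by $y^\top\Pi_By=\min_c\sum_{i\in B}(y_i-c)^2$. It is the Laplacian of the complete graph on $B$ with weights $1/|B|$. We set $\Pi=\Pi_{\{1,\dots,n\}}$ and $\bar\Pi=\Pi\otimes I_N$.

The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

## II. C+I-based distributed parameter estimation

There are $n\ge2$ agents. They communicate over an undirected graph with measurable weights $w_{ij}(t)=w_{ji}(t)\ge0$. Let $D(t)$ have one column $\sqrt{w_{ij}(t)}(e_i-e_j)$ for each pair $i<j$, so that $L=DD^\top$ is the Laplacian. The setting of [1] is the case $w_{ij}\in\{0,1\}$.

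### A. Nominal system

Agent $i$ measures $y_i=C_i(t)\theta$, where $C_i$ is measurable and $\theta\in\mathbb R^N$ is unknown. It runs
$$\dot{\hat\theta}_i=-\alpha\Gamma_i\sum_jw_{ij}(t)(\hat\theta_i-\hat\theta_j)-\Gamma_iC_i^\top(t)\big(C_i(t)\hat\theta_i-y_i\big).$$
Let $x$ stack the errors $x_i=\hat\theta_i-\theta$, and put $\bar\Gamma=\operatorname{diag}(\Gamma_i)$ and $\bar C=\operatorname{diag}(C_i)$. As observed in [1],
$$\dot x=-\bar\Gamma\Lambda^\top(t)\Lambda(t)x,\qquad \Lambda=\begin{bmatrix}\bar C\\ \sqrt\alpha\,D^\top\otimes I_N\end{bmatrix}.\tag{1}$$
The transition matrix of (1) is denoted by $\Phi(s,t)$.

### B. Disturbed system

We also use the disturbance model of [1]:
$$\dot x=-\bar\Gamma\Lambda^\top\Lambda x+\bar\Gamma\Lambda^\top\eta+d.\tag{2}$$
Here $\eta$ collects measurement and communication disturbances. A varying parameter produces $d=-\mathbf 1\otimes\dot\theta$.

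All input-output gains refer to $x(0)=0$. The ISS-gain is the gain from $\sup_t\|d(t)\|$ to $\sup_t\|x(t)\|$, for $\eta=0$ and arbitrary $d$.

## III. Main results

We work under the assumptions of [1].

**Assumption 1.** Each $\Gamma_i$ is symmetric positive definite, and $\alpha>0$.

**Assumption 2.** There are positive constants $T,\iota,\lambda,r_2,r_3$ such that, for all $t\ge0$ and all $i$,
$$\int_t^{t+T}\sum_{j=1}^nC_j^\top C_j\,\mathrm ds\ge\iota I_N,\qquad \|C_i^\top(t)C_i(t)\|\le r_2,$$
$$\int_t^{t+T}L\,\mathrm ds\ge\lambda\Pi,\qquad\|L(t)\|\le r_3.$$

The upper cPE bound assumed in [1] then holds automatically, with constant $nr_2T$.

Let $\underline\gamma$ and $\bar\gamma$ be the smallest and largest eigenvalues of $\bar\Gamma$, and let $\chi=\bar\gamma/\underline\gamma$. Define the dimensionless quantities
$$a=\frac{\bar\gamma\iota}{n},\qquad b=\bar\gamma r_2T,\qquad \ell=\alpha\bar\gamma\lambda,\qquad m=\alpha\bar\gamma r_3T,\qquad\kappa=\frac m\ell=\frac{r_3T}{\lambda}.$$
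Assumption 2 forces $a\le b$ and $\kappa\ge1$.

Put $\nu=n\chi$ if the $\Gamma_i$ commute, as they do when they are all diagonal or all equal. Otherwise put $\nu=\infty$. With $\hat\kappa=\min\{\kappa,\nu^2\}$, define
$$\sigma=\frac1\ell+b\hat\kappa+\min\{\kappa m,\ \kappa\nu,\ \nu^2\},\qquad \tau=\frac{\chi T}{a}\Big(1+12\sqrt{b\sigma}\Big)^2.\tag{3}$$
Since $1/\ell+\kappa m=\kappa(1/m+m)\ge2\kappa$, we always have
$$1\le\hat\kappa\le\frac1\ell+\min\{\kappa m,\kappa\nu,\nu^2\}\le\sigma.\tag{4}$$
For *scalar gains*, meaning $\Gamma_i=\gamma I_N$ for all $i$, (3) gives
$$\tau\asymp\frac{nT}{\gamma\iota}+\frac{nr_2T^2}{\iota}\left[\frac1{\alpha\gamma\lambda}+\gamma r_2T\min\{\kappa,n^2\}+\min\{\kappa\alpha\gamma r_3T,\ \kappa n,\ n^2\}\right].\tag{5}$$

### A. Strong Lyapunov function with an explicit time constant

The first lemma limits how far a consensus network can move while dissipating little energy. Its first part does not depend on the size of the weights.

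**Lemma 1.** Let $J$ be a compact interval of length $T$. Let $K(t)$ be the Laplacian of an undirected graph with bounded measurable weights $k_{ij}(t)\ge0$. Let $\mu_i\ge1$ be constants with $\sum_i\mu_i\le\nu<\infty$, and let $v:J\to\mathbb R^n$ solve
$$\mu_i\dot v_i=-(Kv)_i+f_i,\qquad i=1,\dots,n,$$
with $f$ square-integrable. Put $E=\int_Jv^\top Kv$ and $F=(T\int_J\|f\|^2)^{1/2}$.

(i) For all $s,s'\in J$,
$$\|v(s)-v(s')\|^2\le8\nu E+2F^2.$$

(ii) If $\int_JK\ge\ell\Pi$ and $\|K(t)\|\le\kappa\ell/T$, then
$$\min_{c\in\mathbb R}\max_{s\in J}\|v(s)-c\mathbf 1\|\le\big(\ell^{-1/2}+\sqrt2\,\nu\big)\sqrt E+2\min\{\sqrt\kappa,\nu\}F.$$

**Remark 1.** Bounds on squared displacement by dissipated energy are known for products of orthogonal projections, with constants depending on the number and dimensions of the subspaces [12]. For consensus with $\mu_i=1$, part (i) has a constant linear in $n$ and a forcing term independent of $n$. The linear growth is necessary, as Step 4 of Section VI-E shows.

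Lemma 1 leads to the following observability inequality.

**Lemma 2.** Under Assumptions 1 and 2, every solution of (1) satisfies
$$\|\bar\Pi x(t)\|^2\le33\,\sigma\bar\gamma\int_t^{t+T}\|\Lambda x\|^2\,\mathrm ds,\qquad \|x(t)\|^2\le\frac{\underline\gamma\,\tau}{T}\int_t^{t+T}\|\Lambda x\|^2\,\mathrm ds.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and define $V(x,t)=x^\top P(t)x$ with
$$P(t)=\bar\Gamma^{-1}+\frac1T\int_t^{t+T}\Phi^\top(s,t)\bar\Gamma^{-1}\Phi(s,t)\,\mathrm ds.$$
Then $\bar\Gamma^{-1}\le P(t)\le2\bar\Gamma^{-1}$. Along the solutions of (1), for almost every $t$,
$$\dot V\le-2\|\Lambda x\|^2-\frac V\tau.$$

**Corollary 1.** Under Assumptions 1 and 2,
$$\|\Phi(t,t_0)\|\le\sqrt{2\chi}\;\mathrm e^{-(t-t_0)/(2\tau)}\qquad(t\ge t_0\ge0),$$
and the ISS-gain is at most $3\sqrt\chi\,\tau$.

**Remark 2.** Integrating the energy forward along the flow is the standard converse Lyapunov construction [13, Thm. 4.14]. The contribution of Theorem 1 is the value of $\tau$.

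The time constant certified by [1, Cor. 1] grows exponentially in $b+m$, through the constant $\varphi_2$ of [1, Lemma 2]. The general gradient-flow bound, applied with the constants of Assumption 2, is at least of order $T(1+(b+m)^2)/a$. In contrast, commuting gains give $\sigma\le1/\ell+\nu^2(1+b)$. This bound does not involve $r_3$ and decreases in $\alpha$.

### B. $\mathcal L_2$-gains in the presence of disturbances

**Theorem 2.** Under Assumptions 1 and 2, the solution of (2) with $x(0)=0$ satisfies
$$\|x\|_{\mathcal L_2}\le3\sqrt\chi\,\tau\,\|d\|_{\mathcal L_2}+2\sqrt{\underline\gamma\,\tau}\,\|\eta\|_{\mathcal L_2}.$$

In [1], the disturbances are $d=-\bar\Delta_1\delta$ and $\eta=\bar\Delta_2\delta$. The performance output is $z=Qx+W\delta$, with $W^\top W=I$ and $Q^\top W=0$. For every choice of gains, Theorem 2 bounds the $\mathcal L_2$-gain from $\delta$ to $z$ by
$$\Big[1+\|Q\|^2\big(3\sqrt\chi\,\tau\|\bar\Delta_1\|+2\sqrt{\underline\gamma\tau}\,\|\bar\Delta_2\|\big)^2\Big]^{1/2}.$$

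### C. Sharpness and optimal tuning

**Theorem 3.** There are absolute constants $c_0,c>0$ with the following property. Let $n\ge2$ and $N\ge2$, and let the positive numbers $T,\iota,\lambda,r_2,r_3$ satisfy
$$\iota\le c_0\,nr_2T,\qquad\lambda\le c_0\,r_3T.\tag{6}$$
Let $\Gamma_i=\gamma I_N$, with any $\gamma>0$ and $\alpha>0$. Then there are $T$-periodic, piecewise continuous regressors and weights satisfying Assumption 2 for which all of the following hold.

1. Some nonzero solution of (1) obeys $\|x(t)\|\ge\mathrm e^{-1}\mathrm e^{-t/(c\tau)}\|x(0)\|$ for all $t\ge0$.
2. The ISS-gain is at least $c\tau$.
3. The $\mathcal L_2$-gain from $d$ to $x$ is at least $c\tau$, even if $d$ is restricted to the form $-\mathbf 1\otimes\dot\theta$.
4. The $\mathcal L_2$-gain from $\eta$ to $x$ is at least $c\sqrt{\gamma\tau}$.

Each $C_i$ has $N-1$ rows, and at every instant the graph is a matching whose edges have weight $r_3/2$.

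For $N=2$ and $r_3=2$, the examples thus have scalar measurements and unweighted graphs.

Condition (6) strengthens the automatic inequalities $\iota\le nr_2T$ and $\lambda\le r_3T$ by a constant factor. Some margin is needed. Indeed, $\iota=nr_2T$ forces $C_i^\top C_i=r_2I_N$ almost everywhere, and the error then decays at a rate of at least $\gamma r_2$.

**Corollary 2.** Let $\hat\kappa=\min\{r_3T/\lambda,\,n^2\}$, and set
$$\gamma^*=\frac1{r_2T\hat\kappa},\qquad\alpha^*=\frac{r_2T}{\lambda},\qquad\tau^*=\frac{nr_2T^2\hat\kappa}{\iota}.$$
Under Assumption 2, the gains $\Gamma_i=\gamma^*I_N$ and $\alpha=\alpha^*$ give $\tau\le475\,\tau^*$ and
$$\|x\|_{\mathcal L_2}\le1425\,\tau^*\|d\|_{\mathcal L_2}+44\sqrt{nT/\iota}\;\|\eta\|_{\mathcal L_2}.$$
Conversely, let $N\ge2$ and let (6) hold. For any scalar gains, the worst-case time constant, ISS-gain and $\mathcal L_2$-gain from parameter variations are $\gtrsim\tau^*$. The worst-case $\mathcal L_2$-gain from $\eta$ is $\gtrsim\sqrt{nT/\iota}$.

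Hence, in the worst case, trading speed against disturbance attenuation can gain only a constant factor over $(\gamma^*,\alpha^*)$. These gains do not depend on the relative sizes of the disturbances.

## IV. Application examples

*A ring with one active link.* Let $n\ge3$, and activate the unweighted edges of a ring in turn, each for a time $T/n$. Then $r_3=2$, $\lambda=(4T/n)\sin^2(\pi/n)$ and $\kappa\asymp n^3$. For scalar gains, (4) and (5) give
$$\tau\asymp\frac{nT}{\gamma\iota}+\frac{n^3r_2T^2}{\iota}\Big(1+\gamma r_2T+\frac n{\alpha\gamma T}\Big).$$
The tuning of Corollary 2 yields $\tau\asymp n^3r_2T^2/\iota$. Without Lemma 1, that is, with $\nu=\infty$ in (3), no choice of gains would certify less than order $n^4r_2T^2/\iota$.

*Well-connected networks.* Let $\kappa=1/c_0\le n^2$, and fix $\gamma=\gamma^*$. Then $m=\alpha/\alpha^*$ and
$$\tau\asymp\tau^*\Big(\frac{\alpha^*}\alpha+\min\Big\{\frac\alpha{\alpha^*},\,n\Big\}\Big).$$
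Under the hypotheses of Theorem 3, this order is attained. An excessive consensus gain can therefore slow such a network by a factor of order $n$, and by no more.

## V. Conclusions

For scalar gains and $N\ge2$, under (6), formula (5) is the worst-case time constant of the C+I estimator up to absolute constants. It also determines the worst-case ISS- and $\mathcal L_2$-gains, and it leads to a closed-form tuning. The upper bounds hold for arbitrary matrix gains.

We have not optimized the numerical constants, and we do not claim that the dependence on $\chi$ is sharp. For noncommuting gains, our bound still grows with $\alpha$.

## VI. Proof of the main results

### A. Proof of Lemma 1

We follow a clustered copy of $v$ that does not react to exchanges between nearby agents. The clustering is the convex fusion map of [14]. The integration over its scale in part (i) follows the idea of Marcinkiewicz interpolation.

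Fix $h>0$, and let $p(t)\in\mathbb R^n$ be the minimizer of
$$\frac12\sum_i\mu_i\big(p_i-v_i(t)\big)^2+\frac h2\sum_{i<j}\mu_i\mu_j|p_i-p_j|.$$
Proximal maps are Lipschitz, so $p$ is absolutely continuous. The optimality condition is
$$v_i-p_i=\frac h2\sum_j\mu_js_{ij},\tag{7}$$
where $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=1$ if $p_i>p_j$.

Suppose $p_i>p_j$. Every index $l$ has $p_l<p_i$ or $p_l>p_j$, so $s_{il}=1$ or $s_{jl}=-1$. Thus $s_{il}-s_{jl}\ge0$, and this difference equals $1$ for $l\in\{i,j\}$. By (7),
$$\|v-p\|_\infty\le\frac{h\nu}2,\qquad p_i>p_j\ \Longrightarrow\ v_i-v_j\ge p_i-p_j+h.\tag{8}$$
In particular, $|p_i-p_j|\le|v_i-v_j|$, and $p_i=p_j$ whenever $|v_i-v_j|\le h$.

The level sets of $p(t)$ form an ordered partition of the agents. Multiply (7) by $\mu_i$ and sum over a level set $B$. The terms with $i,j\in B$ cancel, so $\sum_{i\in B}\mu_i(v_i-p_i)$ depends only on the ordered partition.

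There are finitely many ordered partitions. Moreover, an absolutely continuous function has zero derivative almost everywhere on any measurable set on which it is constant. Hence, almost everywhere,
$$\dot p=A(t)(-Kv+f),\tag{9}$$
where $A_{ij}=1/\sum_{l\in B}\mu_l$ if $i$ and $j$ lie in the same level set $B$, and $A_{ij}=0$ otherwise.

The matrix $A$ is symmetric and nonnegative, with row sums at most one. It is therefore nonexpansive in the $1$-, $2$- and $\infty$-norms. Also, $A(e_i-e_j)=0$ if $|v_i-v_j|\le h$. Since $Kv=\sum_{i<j}k_{ij}(v_i-v_j)(e_i-e_j)$, we obtain
$$\int_J\|AKv\|_1\le2G(h),\qquad G(h):=\int_J\ \sum_{i<j:\ |v_i-v_j|>h}k_{ij}|v_i-v_j|.\tag{10}$$
Note that $G(h)\le E/h$ and $\int_0^\infty G(h)\,\mathrm dh=E$.

*Part (i).* Write $f=f'+f''$ with $|f_i'|=(|f_i|-h\nu/T)_+$ and $\|f''\|_\infty\le h\nu/T$. By (8)–(10), the vector $w=v(s)-v(s')$ is a sum of two vectors. One has $\infty$-norm at most $2h\nu$, and the other has $1$-norm at most $2G(h)+\int_J\|f'\|_1$. Consequently,
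$$\sum_i(|w_i|-2h\nu)_+\le2G(h)+\int_J\sum_i\Big(|f_i|-\frac{h\nu}T\Big)_+.$$
Integrating over $h\in(0,\infty)$ gives $\|w\|^2/(4\nu)\le2E+F^2/(2\nu)$, which is (i).

*Part (ii).* Let $p^f(t)=\int_{\min J}^tAf$, so that $\|p^f(t)\|\le F$. Fix $\vartheta\in\{0,1\}$ and put $q=p-\vartheta p^f$. The set $U=\bigcup_iq_i(J)$ has Lebesgue measure
$$|U|\le\int_J\|\dot q\|_1\le\frac{2E}h+(1-\vartheta)\sqrt n\,F.$$
Let $\phi$ be a primitive of the indicator function of $\mathbb R\setminus U$. It is $1$-Lipschitz and constant on each interval $q_i(J)$. Therefore $y_i:=\phi(q_i(t))$ does not depend on $t$, and for all $t\in J$,
$$|y_i-y_j|\le|v_i(t)-v_j(t)|+\vartheta|p^f_i(t)-p^f_j(t)|.$$
Minkowski's inequality yields
$$\sqrt\ell\,\|\Pi y\|\le\Big(\int_Jy^\top Ky\Big)^{1/2}\le\sqrt E+\vartheta\sqrt{\kappa\ell}\,F.$$
The function $r\mapsto r-\phi(r)$ takes values in an interval of length $|U|$. Let $c$ be the midpoint of that interval plus the mean of $y$. From $v=(v-p)+(q-y)+\vartheta p^f+y$, we get
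$$\max_J\|v-c\mathbf 1\|\le\frac{\sqrt n}2\Big(h\nu+\frac{2E}h\Big)+\sqrt{\frac E\ell}+\Big[(1-\vartheta)\frac n2+\vartheta(1+\sqrt\kappa)\Big]F.$$
The infimum of the first term over $h$ is $\sqrt{2n\nu E}$. Since $n\le\nu$ and $\kappa\ge1$, the better choice of $\vartheta$ gives (ii). ∎

### B. Proof of Lemma 2

Let $J=[t,t+T]$, and define
$$X=\bar\gamma\int_J\|\Lambda x\|^2,\qquad R=\max_{s\in J}\|x(s)-x(t)\|,\qquad\rho=\min_{u\in\mathbb R^N}\max_{s\in J}\|x(s)-\mathbf 1\otimes u\|.$$
We first compare the solution with its frozen initial value, as in the classical analysis [7]. The triangle inequality for the seminorm $y\mapsto(\alpha\bar\gamma\int_Jy^\top(L\otimes I_N)y)^{1/2}$ gives $\sqrt\ell\,\|\bar\Pi x(t)\|\le\sqrt X+\sqrt m\,R$. Hence
$$\rho\le\|\bar\Pi x(t)\|+R\le\sqrt{X/\ell}+2\sqrt\kappa\,R.\tag{11}$$
Since $\|\Lambda\|^2\le r_2+\alpha r_3$, equation (1) implies $R^2\le(b+m)X$. By (11) and the Cauchy–Schwarz inequality,
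$$\rho^2\le5\,(1/\ell+b\kappa+\kappa m)X.\tag{12}$$

Suppose now that the gains commute. Choose an orthonormal basis $o_1,\dots,o_N$ with $\Gamma_io_l=\gamma_{il}o_l$. For each $l$, the coordinates $v_i=o_l^\top x_i$ satisfy the hypotheses of Lemma 1 with
$$\mu_i=\bar\gamma/\gamma_{il}\in[1,\chi],\qquad K=\alpha\bar\gamma L,\qquad f_i=-\bar\gamma\,o_l^\top C_i^\top C_ix_i.$$
The corresponding quantities obey $\sum_lE_l\le X$ and $\sum_lF_l^2\le bX$. Part (i) gives $R^2\le8(b+\nu)X$, and then (11) gives
$$\rho^2\le33\,(1/\ell+b\kappa+\kappa\nu)X.\tag{13}$$
Part (ii), combined over $l$ by Minkowski's inequality, gives
$$\rho^2\le\big(\ell^{-1/2}+\sqrt2\,\nu+2\sqrt{b\hat\kappa}\big)^2X\le7\,(1/\ell+b\hat\kappa+\nu^2)X.\tag{14}$$

If $\kappa\le\nu^2$, then $\hat\kappa=\kappa$, and the best of (12)–(14) gives $\rho^2\le33\sigma X$. For $\nu=\infty$, only (12) is needed. If $\kappa>\nu^2$, then $\nu^2\le\sigma$ by (4), and (14) gives $\rho^2\le14\sigma X$. Since $\|\bar\Pi x(t)\|\le\rho$, the first claim follows.

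Let $u$ attain the minimum defining $\rho$. The cPE condition gives
$$\sqrt a\,\|\mathbf 1\otimes u\|\le\Big(\bar\gamma\int_J\|\bar C(\mathbf 1\otimes u)\|^2\Big)^{1/2}\le\sqrt X+\sqrt b\,\rho.$$
Using $a\le b$ and $2\sqrt{33}<12$, we conclude that
$$\|x(t)\|\le\|\mathbf 1\otimes u\|+\rho\le\frac{\sqrt X+2\sqrt b\,\rho}{\sqrt a}\le\frac{1+12\sqrt{b\sigma}}{\sqrt a}\sqrt X.$$
By (3), this is the second claim. ∎

### C. Proof of Theorem 1 and Corollary 1

Along (1), the energy $V_0(t)=x^\top(t)\bar\Gamma^{-1}x(t)$ satisfies $\dot V_0=-2\|\Lambda x\|^2$. Since $V=V_0(t)+T^{-1}\int_t^{t+T}V_0(s)\,\mathrm ds$, we have $V_0\le V\le2V_0$. This proves the bounds on $P$. By Lemma 2,
$$\dot V=-2\|\Lambda x\|^2-\frac2T\int_t^{t+T}\|\Lambda x\|^2\,\mathrm ds\le-2\|\Lambda x\|^2-\frac{2\|x\|^2}{\underline\gamma\,\tau}.$$
Theorem 1 follows from $V\le2\|x\|^2/\underline\gamma$.

Integrating this inequality and using $V\ge\|x\|^2/\bar\gamma$ gives the bound on $\Phi$. The integral of that bound over $t-t_0\in[0,\infty)$ is $2\sqrt{2\chi}\,\tau\le3\sqrt\chi\,\tau$. Variation of constants then gives the ISS-gain. ∎

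### D. Proof of Theorem 2

By linearity, we may treat the two inputs separately. For $\eta=0$, the claim follows from Corollary 1 and Young's convolution inequality.

For $d=0$, every solution of (2) satisfies
$$\dot V_0=-2\|\Lambda x\|^2+2\eta^\top\Lambda x\le-\|\Lambda x\|^2+\|\eta\|^2.\tag{15}$$
In particular, $\|\Lambda x\|_{\mathcal L_2}\le\|\eta\|_{\mathcal L_2}$ when $x(0)=0$.

On $J=[t,t+T]$, write $x=x^0+x^1$, where $x^0$ solves (1) with $x^0(t)=x(t)$. Then $x^1$ solves (2) with $x^1(t)=0$, so (15) gives $\int_J\|\Lambda x^1\|^2\le\int_J\|\eta\|^2$. Applying Lemma 2 to $x^0$,
$$\|x(t)\|^2\le\frac{2\underline\gamma\tau}T\int_t^{t+T}\big(\|\Lambda x\|^2+\|\eta\|^2\big)\,\mathrm ds.$$
Integration over $t\ge0$ yields $\|x\|_{\mathcal L_2}^2\le4\underline\gamma\tau\|\eta\|_{\mathcal L_2}^2$. ∎

### E. Proof of Theorem 3

Here $\chi=1$ and $\nu=n$, and (6) reads $a\le c_0b$ and $\kappa\ge1/c_0$. We take $c_0$ sufficiently small. No implied constant below depends on $c_0$.

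**Step 1: Reduction to half a period.** Measure time in units of $T$. Then (1) becomes
$$\dot x=-Sx,\qquad S=\operatorname{diag}(H_i)+K\otimes I_N,$$
with $H_i=\gamma TC_i^\top C_i$ and $K=\alpha\gamma TL$.

A *pattern* is a piecewise continuous choice of matrices $H_i$ and graph Laplacians $K$ on $[0,\frac12]$ such that
$$0\le H_i\le bI_N,\qquad\|K\|\le m,\qquad\frac1n\sum_i\int_0^{1/2}H_i\ge\frac a2I_N,\qquad\int_0^{1/2}K\ge\frac\ell2\Pi.$$
Its *loss* is $1-\|\Phi(\frac12,0)\|^2$. The loss is at most the relative decrease of $\|x\|^2$ along any one nonzero solution. We shall find a pattern with
$$\text{loss}\le\frac{C_1a}{1+b\sigma},\tag{16}$$
where $C_1$ is absolute. By (3), it suffices to find four patterns whose losses are, up to absolute constants, at most
$$a,\qquad\frac{a\ell}b,\qquad\frac a{b\min\{\kappa m,\kappa n,n^2\}},\qquad\frac a{b^2\hat\kappa},\tag{17}$$
and to take the best one.

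We may assume $N=2$, since for larger $N$ we can replace $H_i$ by $\operatorname{diag}(H_i,bI_{N-2})$. Divide $[0,\frac12]$ into four *slots* of length $\frac18$. Matrices not specified on a slot are zero there.

We need one graph inequality. If $B_1,\dots,B_k$, with $k\ge2$, partition a set $B$ and have sizes in $[s,2s]$, then
$$\Pi_B\le k^2\sum_{u<k}\Pi_{B_u\cup B_{u+1}}.\tag{18}$$
To see this, let $\bar y_u$ be the mean of $y$ on $B_u$. Then
$$y^\top\Pi_{B_u\cup B_{u+1}}y\ge y^\top(\Pi_{B_u}+\Pi_{B_{u+1}})y+\frac s2(\bar y_u-\bar y_{u+1})^2,$$
while
$$y^\top\Pi_By\le\sum_uy^\top\Pi_{B_u}y+\frac{2sk}4\big(\max_u\bar y_u-\min_u\bar y_u\big)^2.$$
The last square is at most $k\sum_{u<k}(\bar y_u-\bar y_{u+1})^2$, which proves (18).

**Step 2: Weak excitation.** Take $K=\ell\Pi$ throughout, $H_i=4ae_1e_1^\top$ on slot 1, and $H_i=4ae_2e_2^\top$ on slot 2. The initial state $\mathbf 1\otimes e_1$ is multiplied by $\mathrm e^{-a/2}$. The loss is therefore at most $a$.

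**Step 3: From slow consensus to slow estimation.** A *$\delta$-schedule* consists of:

- a Laplacian $K(t)$ on two consecutive slots, with $\|K\|\le m$ and $\int K\ge\frac\ell2\Pi$;
- an initial vector $v\perp\mathbf 1$ with $\|v\|_\infty\le1$ and $\|v\|^2\ge2^{-10}n$, whose squared norm decreases by at most $\delta n$ under $\dot v=-Kv$.

Every $\delta$-schedule yields a pattern with loss $\lesssim\delta a/b$. Indeed, let $\varepsilon^2=2^{13}a/b\le1$, and start from $x_i=(1,\varepsilon v_i)^\top$. On slot 1, set $H_i=\frac b2c_ic_i^\top$ with $c_i=(-\varepsilon v_i,1)^\top$. Then $H_i\le bI_2$ and $H_ix_i=0$, so the state does not move. Nevertheless,
$$\frac1n\sum_i\int H_i=\frac b{16}\operatorname{diag}\big(\varepsilon^2\|v\|^2/n,\ 1\big)\ge\frac a2I_2.$$
Now run $K$ on slots 2 and 3. The squared norm of the state, initially at least $n$, decreases by at most $\varepsilon^2\delta n$.

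For the second bound in (17), take $K=2\ell\Pi$. Let $v$ have $\lfloor n/2\rfloor$ entries $+1$, equally many entries $-1$, and possibly one zero. This is an $\ell$-schedule.

**Step 4: Large consensus gain.** If $m\le64$, then $\kappa m=m^2/\ell\lesssim1/\ell$, and Step 3 already gives the third bound in (17). Let $m>64$. The following schedule imitates a countercurrent heat exchanger: agents move far, but interact only when their values are close.

*Parameters.* Put
$$n_1=\frac n2,\qquad\kappa_0=\min\Big\{\frac\kappa{128},\,n_1^2\Big\},\qquad q=\min\Big\{\frac m{64},\,n_1,\,\frac{n_1^2}{\kappa_0}\Big\}.$$
These numbers are at least one, and so are
$$k_0=\min\Big\{\sqrt{\kappa_0},\,\frac{n_1}q\Big\},\qquad p_0=\frac{\kappa_0}{k_0^2},\qquad g_0=\frac q{p_0}=\min\Big\{q,\,\frac{n_1^2}{q\kappa_0}\Big\}.$$
Let $k,p,g$ be the integer parts of $k_0,p_0,g_0$, and put $n_0=kg(p+1)$. Then
$$pg\le\frac m{64},\qquad pk^2\le\frac\kappa{128},\qquad n_0\le n,\qquad k^2p^2g\ge\frac{\kappa_0q}{32}\gtrsim\min\{\kappa m,\kappa n,n^2\}.\tag{19}$$

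*A network of $n_0$ agents.* Take *receivers* $i=0,\dots,kg-1$ and *donors* $j=0,\dots,kpg-1$. Assign them the block indices $\lfloor i/g\rfloor$ and $\lfloor j/(pg)\rfloor$, respectively. Call $(i,j)$ a *contact* if these indices differ by at most one. There are at most $3kpg^2$ contacts, and each satisfies $|j-pi|<2pg$.

Divide one slot into $4pg$ equal steps, numbered $-2pg,\dots,2pg-1$. Activate the contact $(i,j)$ with weight $m/2$ during step $j-pi$. The active edges always form a matching, so $\|K\|\le m$.

Each contact has integrated weight $w=m/(64pg)\ge1$. It moves each of its two endpoints toward the other by the fraction $\beta=(1-\mathrm e^{-2w})/2\in[\frac13,\frac12)$ of their difference.

Receiver $i$ meets consecutive donors in increasing order, starting with some $j^-(i)$. Donor $j$ meets consecutive receivers in decreasing order, starting with some $i^+(j)$. Both $j^-$ and $i^+$ are nondecreasing functions. Give receiver $i$ the initial value $i+j^-(i)$, and give donor $j$ the initial value $j+i^+(j)+1/\beta$.

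Just before the contact $(i,j)$, the two values are
$$i+j\qquad\text{and}\qquad i+j+1/\beta.$$
This follows by induction over the steps. The contact transfers exactly one unit, which produces the values required for the contacts $(i,j+1)$ and $(i-1,j)$. Each contact therefore lowers the sum of squares by $2/\beta-2\le4$.

(For $k=p=1$, each of the $n_0=2g$ agents moves by $g$, while $E\le2g^2$. The squared displacement is then at least $n_0E/2$, as claimed in Remark 1.)

The initial values lie in $[0,n_0+1]$, and the sum of their squared deviations from the mean is at least $n_0^3/128$. Indeed, the $s=kpg\ge n_0/2$ donor values are spaced at least one apart. For $s\ge2$, they contribute at least $s(s^2-1)/12\ge s^3/16$. For $s=1$, the two agents have the values $0$ and $1/\beta>2$.

Let $L_0$ be the unweighted Laplacian of all contacts. Two consecutive blocks span a complete bipartite graph with parts of sizes $2g$ and $2pg$, whose algebraic connectivity is $2g$. Each contact lies in at most two such graphs. By (18), the algebraic connectivity of $L_0$ is at least $g/k^2$. This also holds for $k=1$, where the whole graph is complete bipartite.

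*Passing to $n$ agents.* Take $r=\lfloor n/n_0\rfloor$ disjoint copies of this network. The copies of one agent form a *class*. Add the $n-rn_0<n_0$ remaining agents to distinct classes, and give each the initial value of its class.

On the first slot of the schedule, use $K=\frac m2\sum_B\Pi_B$, summed over the classes. This leaves the state unchanged. On the second slot, run the $r$ copies in parallel. Let $L_1$ be the unweighted Laplacian of all their contacts.

For $y\in\mathbb R^n$, let $\bar y_B$ be the mean of $y$ over the $r$ copies in class $B$. Since $|B|\le2r$, Jensen's inequality gives $\sum_{i\in B}(y_i-\bar y_B)^2\le3y^\top\Pi_By$. It also gives $r\,\bar y^\top L_0\bar y\le y^\top L_1y$. Hence
$$y^\top\Pi y\le6\sum_By^\top\Pi_By+4r\min_c\sum_B(\bar y_B-c)^2\le6\sum_By^\top\Pi_By+\frac{4k^2}g\,y^\top L_1y.$$
With (19), this shows that
$$\int K=\frac m{16}\sum_B\Pi_B+wL_1\ge\frac m{256\,pk^2}\Pi\ge\frac\ell2\Pi.$$

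Let $v^0\in\mathbb R^n$ be the vector of initial values, and put $v=\Pi v^0/(2n_0)$. Then $\|v\|_\infty\le1$ and $\|v\|^2\ge rn_0/512\ge2^{-10}n$. The flow preserves the mean, so $\|v\|^2$ decreases by at most
$$\frac{12\,rkpg^2}{4n_0^2}\le\frac{3n}{k^2p^2g}.$$
We have built a $\delta$-schedule with $\delta=3/(k^2p^2g)$. Step 3 and (19) give the third bound in (17).

**Step 5: Large innovation gain.** If $b\le1$, then (4) shows that the fourth bound in (17) follows from the second and third. Let $b>1$. We use rotating regressors, the mechanism known to slow a single gradient flow [7], [8]. Here they make neighbors agree exactly whenever they communicate.

Let $k=\min\{n,\lfloor\sqrt{\kappa/8}\rfloor\}\ge2$, so that $k^2\gtrsim\hat\kappa$. Partition the agents into groups $B_1,\dots,B_k$ of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Put $\varepsilon=2^7\sqrt{a/b}\le\frac18$ and $\varphi=\varepsilon/k$. The agents in $B_u$ start at the unit vector of angle $2\varphi\lceil u/2\rceil$.

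On slot 1, let $K=\frac m2\sum\Pi_{B_u\cup B_{u+1}}$, summed over odd $u<k$. Only agents with equal states communicate, so nothing moves.

On slot 2, we rotate the states. Suppose $x_i$ has length $r$ and angle $\psi$. Let $H_i=bc_ic_i^\top$, where $c_i$ is the unit vector of angle $\psi+\pi/2+\omega$. Then
$$\dot\psi=\frac b2\sin2\omega,\qquad\dot r=-br\sin^2\omega.$$
For constant $\omega$, this is realized by a uniformly rotating regressor. Choose $|\omega|\le\pi/4$ with $\sin2\omega=16\varphi/b$ for even $u$, and $\sin2\omega=-16\varphi/b$ for odd $u$. This is possible because $16\varphi/b\le1$.

At the end of slot 2, group $B_u$ has the angle $\varphi(2\lfloor u/2\rfloor+1)$, and all states have the same length. The relative decrease of $\|x\|^2$ is at most
$$\frac b4\sin^2\omega\le\frac{64\varphi^2}b\lesssim\frac a{b^2\hat\kappa}.$$

On slot 3, let $K=\frac m2\sum\Pi_{B_u\cup B_{u+1}}$, summed over even $u<k$. Again nothing moves. By (18), $\int K\ge m\Pi/(16k^2)\ge\ell\Pi/2$.

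On slot 4, let $H_i=bc_ic_i^\top$ with constant unit vectors $c_i\perp x_i$. The state remains fixed, and it remains to check the excitation. Let $\psi_i$ be the angle of $x_i$. The first $\lceil k/4\rceil$ groups contain at least $n/8$ agents, and so do the last $\lceil k/4\rceil$ groups. Angles from these two sets differ by at least $\varphi\max\{2,(k-3)/2\}\ge\varepsilon/5$, and by at most $\varepsilon$. For every angle $\psi_0$,
$$\frac1n\sum_i\sin^2(\psi_i-\psi_0)\ge\frac1{4n^2}\sum_{i,j}\sin^2(\psi_i-\psi_j)\ge\frac{\sin^2(\varepsilon/5)}{128}\ge2^{-12}\varepsilon^2.$$
The first inequality uses $|\sin(\psi_i-\psi_j)|\le|\sin(\psi_i-\psi_0)|+|\sin(\psi_j-\psi_0)|$. Consequently,
$$\frac1n\sum_i\int H_i\ge\frac b8\,2^{-12}\varepsilon^2I_2=\frac a2I_2.$$
This proves the fourth bound in (17), and hence (16). In all four patterns, each $2\times2$ matrix $H_i$ has rank at most one.

**Step 6: Reduction to matchings.** A uniformly random maximum matching on a set $B$ contains each edge with the same probability, which is at least $1/|B|$. Thus $\Pi_B$ is a convex combination of Laplacians of unweighted matchings, the empty matching included. It follows that every value of $K$ used above is a convex combination of Laplacians of matchings with edge weight $m/2$.

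The matrix $S$ is piecewise constant wherever $K\ne0$. On each such piece, switch cyclically among these matchings with the corresponding time fractions. This preserves $\int K$. By the Lie product formula, the transition matrix converges to the original one as the switching becomes faster. After doubling $C_1$, we may therefore assume that (16) holds for a pattern consisting of such matchings. In the original units, their edge weight is $r_3/2$.

**Step 7: A slow periodic system.** Extend the pattern by $S(1-t)=S(t)$, and then periodically with period one. The resulting data satisfy Assumption 2.

Since $S(t)$ is symmetric, $\Phi(1,\frac12)=\Phi(\frac12,0)^\top$. Thus $\Phi(1,0)$ is symmetric, with largest eigenvalue $\mathrm e^{-\zeta}:=1-\text{loss}$. Corollary 1 gives $\zeta>0$. By (4) and (16), the loss is at most $C_1c_0\le\frac12$. Therefore
$$\zeta\le\frac{2C_1a}{1+b\sigma}\le1,\qquad\text{and hence}\qquad\frac1\zeta\gtrsim\frac\tau T.\tag{20}$$
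Let $\xi_0$ be a corresponding unit eigenvector, and put $\xi(t)=\Phi(t,0)\xi_0$. Then $\xi(t+1)=\mathrm e^{-\zeta}\xi(t)$, and $\|\xi\|$ is nonincreasing. So $\|\xi(t)\|\ge\mathrm e^{-1}\mathrm e^{-\zeta t}$, which proves statement 1.

The solution $\xi$ lies mostly in the consensus subspace. Indeed, Lemma 2 and (20) give
$$\|\bar\Pi\xi(t)\|^2\le\frac{33\sigma}2\big(1-\mathrm e^{-2\zeta}\big)\|\xi(t)\|^2\le66\,C_1c_0\|\xi(t)\|^2\le\frac12\|\xi(t)\|^2.\tag{21}$$

**Step 8: The gains.** In the rescaled time, (2) reads
$$\dot x=-Sx+\tilde\Lambda^\top\tilde\eta+\tilde d,$$
where $\tilde\Lambda=\sqrt{\gamma T}\Lambda$, $\tilde\eta=\sqrt{\gamma T}\eta$, $\tilde d=Td$ and $S=\tilde\Lambda^\top\tilde\Lambda$.

Fix an integer $M\ge1$, and use inputs supported on $[0,M]$. Since $S(M-t)=S(t)$, the function $\xi_M(t)=\xi(M-t)$ solves $\dot\xi_M=S\xi_M$. For $x(0)=0$, differentiating $\xi_M^\top x$ gives
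$$Y:=\xi_0^\top x(M)=\int_0^M\xi_M^\top\big(\tilde\Lambda^\top\tilde\eta+\tilde d\big)\,\mathrm dt.$$
After time $M$, the norm $\|x\|$ is nonincreasing, and $\xi_0^\top x(M+j)=\mathrm e^{-\zeta j}Y$ for integers $j\ge0$. Hence
$$\|x\|_{\mathcal L_2}^2\ge Y^2\sum_{j\ge1}\mathrm e^{-2\zeta j}\ge\frac{Y^2}{2\mathrm e^2\zeta}.\tag{22}$$
We apply one input at a time and let $M\to\infty$.

- For $\tilde d=\xi_M/\|\xi_M\|$, we have $Y\to\int_0^\infty\|\xi\|\ge1/(\mathrm e\zeta)$. The ISS-gain from $\tilde d$ is $\gtrsim1/\zeta$.
- For $\tilde d=(I-\bar\Pi)\xi_M$, which has the form of a parameter variation, we have $Y=\|\tilde d\|_{\mathcal L_2}^2$. By (21), the limit of $Y$ is at least $1/(4\mathrm e^2\zeta)$. By (22), the $\mathcal L_2$-gain from $\tilde d$ is $\gtrsim1/\zeta$.
- For $\tilde\eta=\tilde\Lambda\xi_M$, we have $Y=\|\tilde\eta\|_{\mathcal L_2}^2=\frac12(1-\mathrm e^{-2\zeta M})\to\frac12$. By (22), the $\mathcal L_2$-gain from $\tilde\eta$ is $\gtrsim1/\sqrt\zeta$.

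Returning to $d$ and $\eta$ multiplies the first two gains by $T$ and the third by $\sqrt{\gamma T}$. With (20), this proves statements 2–4. ∎

### F. Proof of Corollary 2

For the gains $(\gamma^*,\alpha^*)$, we have $b=\ell=1/\hat\kappa$, $m=\kappa/\hat\kappa$ and $T/a=\tau^*$. If $\kappa\le n^2$, then $\kappa m=\hat\kappa$. Otherwise $n^2=\hat\kappa$. In both cases $\sigma\le2\hat\kappa+1$, and so $b\sigma\le3$. Thus
$$\tau\le(1+12\sqrt3)^2\tau^*\le475\,\tau^*,\qquad\gamma^*\tau\le475\,nT/\iota.$$
Theorem 2 gives the stated inequality.

For arbitrary scalar gains, (3) and (4) give
$$\tau\ge\frac{Tb\hat\kappa}a=\tau^*,\qquad\gamma\tau\ge\frac{\gamma T}a=\frac{nT}\iota.$$
The converse now follows from Theorem 3. ∎
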